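\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill\ensuremath{\blacksquare}\medskip}
\newcommand{\stopp}{\hfill\ensuremath{\triangleright}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{On the least time in which the availability factor of a reliability system with bounded intensities can become stationary}

UDC 519.21\\
{\small\textbf{Key words:} restorable element, warm reserve, availability factor, lower bounds for convergence, finitely dependent processes, Volterra equations.

\begin{center}\textbf{Abstract}\end{center}
Zverkina gave an exponential bound for the convergence of the availability factor of two dependent restorable elements whose intensities lie between positive constants. We study how far this bound can be improved for an individual system. If both failure intensities may vary in nondegenerate intervals, however short, then for some system the availability factor is \emph{exactly} stationary after a finite time, from every initial state. For one element with a constant repair intensity we find the least such time exactly, together with the unique extremal distribution. For two dependent elements with all intensities in $[a,b]$, $0<a<b$, the least time is $b^{-1}\bigl(\ln\frac{b}{b-a}+\vartheta\bigr)$ with $-3\leqslant\vartheta\leqslant2$.}

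\section{Introduction}

\subsection{Motivation}

Consider a system of two restorable elements, a main one and a reserve one. Its full state is $X_t=((i_t,x_t),(j_t,y_t))$. The \emph{modes} $i_t,j_t$ equal $0$ for a working element and $1$ for a failed one, and $x_t,y_t$ are the times elapsed in these modes. In the state $z$, element $m$ fails with intensity $\lambda_m(z)$ if it works, and is restored with intensity $\mu_m(z)$ otherwise. These are Borel functions with
\begin{equation}\label{bounds}
0<\lambda_m^-\leqslant\lambda_m(z)\leqslant\lambda_m^+<\infty,\qquad
0<\mu_m^-\leqslant\mu_m(z)\leqslant\mu_m^+<\infty,\qquad m=1,2 .
\end{equation}
The availability factor for the initial state $z$ is $K_z(t)=\PP_z\{(i_t,j_t)\neq(1,1)\}$.

This is the model of Zverkina \cite{Z18}. There a coupling argument is outlined which bounds the total variation distance to the stationary distribution by $\mathfrak Ke^{-\alpha t}$, uniformly in $z$. The corollary is
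\begin{equation}\label{zv}
\sup_z|K_z(t)-K(\infty)|\leqslant\mathfrak Ke^{-\alpha t}.
\end{equation}
The paper ends by observing that knowledge of the particular system allows a better estimate. We ask how much better it can be.

For the total variation distance only the constants can be improved. If the main element works at time $0$, then $x_t=x_0+t$ with probability at least $e^{-\lambda_1^+t}$, while the stationary elapsed time has no atoms. In the Markov chain examples of \cite[\S2]{Z18} the availability factor is a finite sum of exponentials, so it too converges no faster than exponentially. One might expect the same of the availability factor throughout the class \eqref{bounds}. In fact the left side of \eqref{zv} can vanish at a finite time.

\begin{definition}
The \emph{settling time} $T_K$ of a system is the infimum of those $T$ for which $K_z(T)$ does not depend on $z$. The \emph{complete settling time} $T_P$ is the infimum of those $T$ for which the distribution of the process $((i_t,j_t),\,t\geqslant T)$ does not depend on $z$. The same notation is used for a single element. The infima of $T_K$ and $T_P$ over all systems satisfying \eqref{bounds} are denoted by $T_K^*$ and $T_P^*$.\stopp
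\end{definition}

Clearly $T_K\leqslant T_P$. By the Markov property, $K_z(t)$ is one and the same constant for all $z$ and all $t>T_K$. If $T_P<\infty$, the stationary process of modes is finitely dependent.

Section \ref{sec2} finds the least settling time of one element with a constant repair intensity. It also shows that the warm standby chain of \cite{Z18}, for generic parameters with repair faster than failure, can be made to settle by an arbitrarily small change of intensities. Section \ref{sec3} proves lower bounds which allow any dependence between the elements. Section \ref{sec4} combines these results into two-sided estimates of $T_K^*$ and $T_P^*$.

\subsection{Earlier work}

Later papers on this model \cite{Ver,Z19,Z23} study recurrence and upper bounds for convergence, also under weaker assumptions. Upper bounds for one element are given in \cite{VZ}.

Stationarity after a finite time is a known phenomenon when the intensities are unrestricted. A type II counter with a fixed dead time $c$, started free, is free at time $t$ with probability $e^{-\lambda\min(t,c)}$ (see \cite{Tak}). Its locked period has an atom, so it violates \eqref{bounds}. Renewal functions which are linear beyond a finite point were studied by Daley \cite{Dal}. To our knowledge, the least settling time under prescribed bounds on the intensities has not been considered.

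Lemma \ref{zero} below complements Kaluza's theorem \cite{Kal}, whose continuous version says that a log-convex kernel has a nonnegative resolvent \cite[Ch.~9]{GLS}. Its proof uses two standard tools of optimal control, a first variation and a verification function. The construction in Theorem \ref{warm} adapts the polynomial (B\'ezout) method of deadbeat control \cite{Kuc}. Our proofs do not use \eqref{zv}.

\section{Restorable elements with constant repair intensities}\label{sec2}

\subsection{One element: the exact settling time}

Let the repair intensity be a constant $\mu$, and let the failure intensity at elapsed time $x$ be $h(x)$. We call $h$ \emph{admissible} if $\lambda^-\leqslant h\leqslant\lambda^+$, where $0<\lambda^-<\lambda^+$. Put $S(x)=\exp(-\int_0^xh)$ and $f=hS$. The sign $*$ denotes convolution on $[0,\infty)$, and $\delta_s$ is the unit mass at $s$.

For $\kappa>0$ define $r=r(\kappa)\in(0,1)$ and $\tau(\kappa)$ by
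\begin{equation}\label{tau}
\int_0^r(2-u)e^{(\kappa-1)u}\dd u=1,\qquad \tau(\kappa)=r-\ln(1-r).
\end{equation}
The root exists and is unique, because the integral increases on $[0,1]$ and $\int_0^1(2-u)e^{-u}\dd u=1$. Note that $\tau>2r$.

\begin{theorem}\label{one}
Let $\kappa=(\lambda^+-\lambda^-)/\mu$. For every admissible $h$,
$$T_K\geqslant\tau(\kappa)/\mu .$$
Equality holds for exactly one distribution of the working time, and for it $T_P=T_K$. Its intensity is $\lambda^-$ for $\mu x<\tau-r$ and $\lambda^+$ for $\tau-r<\mu x<\tau$; for $\mu x>\tau$ it is given by Lemma~\ref{cont}. Moreover,
\begin{equation}\label{taub}
\ln(e/\kappa)\leqslant\tau(\kappa)\leqslant\ln(e/\kappa)+\kappa .
\end{equation}
\end{theorem}

For example, if $\mu=1$ and $0.010\leqslant h\leqslant0.011$, the least settling time is about $7.91$ mean repair times.

Let $K_x(t)$ be the availability factor of an element which at time $0$ has been working for time $x$. Let $K_\circ(t)$ be that of an initially failed element. Decomposition at the last restoration gives
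$$
K_\circ=\mu(1-K_\circ)*S,\qquad K_x=\frac{S(x+\cdot)}{S(x)}+\mu(1-K_x)*S .
$$
Hence $D=K_0-K_\circ$ is the unique continuous solution of the Volterra equation
\begin{equation}\label{D}
D=S-\mu D*S,\qquad\text{that is,}\qquad(\delta_0-\mu D)*(\delta_0+\mu S)=\delta_0 .
\end{equation}
It is locally Lipschitz, and $D(0)=1$. For $\Phi_x=S(x)(K_x-K_\circ)$ we obtain from \eqref{D}
\begin{equation}\label{Phi}
\Phi_x(t)=\bigl[(\delta_0-\mu D)*S(x+\cdot)\bigr](t)=D(x+t)+\mu\int_0^xD(x+t-y)S(y)\dd y .
\end{equation}
Decomposition at the first restoration gives $K_\circ=\mu e^{-\mu\,\cdot}*K_0$, so $K_\circ'=\mu D$.

The first lemma shows that a single zero of $D$ is enough to produce settling.

\begin{lemma}\label{cont}
Let $h$ be admissible, $D>0$ on $[0,T)$ and $D(T)=0$. Keep $S$ on $[0,T]$ and redefine it for $t>T$ by the equation
\begin{equation}\label{delay}
S(t)=\mu\int_0^TD(u)S(t-u)\dd u .
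\end{equation}
Then the new $S$ has an admissible intensity, and the new element has $T_P\leqslant T$.
\end{lemma}

\noindent\textbf{Proof.} The function $\widetilde D=D\mathbf 1_{[0,T]}$ is Lipschitz. The new $S$ is the solution of $S=\widetilde D+\mu\widetilde D*S$, so it is locally Lipschitz.

Let $g$ be either of the functions $-S'-\lambda^-S$ and $S'+\lambda^+S$. Then $g\geqslant0$ a.e.\ on $[0,T]$, and $g$ satisfies \eqref{delay} for a.e.\ $t>T$. Since $0\leqslant D\leqslant1$ on $[0,T]$, the negative part of $g$ satisfies $g^-(t)\leqslant\mu\int_0^tg^-$ a.e. By Gronwall's inequality $g^-=0$. Thus $-\lambda^+S\leqslant S'\leqslant-\lambda^-S$ a.e., so $S$ is positive and its intensity is admissible.

For the new element the solution of \eqref{D} is $\widetilde D$. By \eqref{Phi} and $K_\circ'=\mu\widetilde D$, the availability factor equals a constant $K(\infty)$ for $t\geqslant T$, whatever the initial state. The probability of working throughout $[T,T+s]$ is then
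$$K(\infty)-\mu\int_T^{T+s}(1-K(\infty))S(T+s-u)\dd u .$$
So the first moment $t\geqslant T$ with $i_t=1$ has a distribution independent of the initial state. From that moment the mode starts afresh, because repair is exponential.\qed

It remains to find how early $D$ can vanish. Equation \eqref{D} is preserved when $S$ and $D$ are both multiplied by $e^{\lambda^-t}$. After a change of the time unit we may therefore take $\mu=1$ and $0\leqslant h\leqslant\kappa$.

\begin{lemma}\label{zero}
Let $0\leqslant h\leqslant\kappa$ and $D=S-D*S$. Then $D>0$ on $[0,\tau)$, where $\tau=\tau(\kappa)$. The equality $D(\tau)=0$ holds if and only if $h=\kappa\mathbf 1_{(\tau-r,\tau]}$ a.e.\ on $[0,\tau]$.
\end{lemma}

\noindent\textbf{Proof.}
\subparagraph{1. An auxiliary inequality.} Put $W(u)=(1-u)e^{-u}$, and let $G'=\kappa(W-G)$, $G(0)=0$. Then
$$e^{\kappa u}(W-G)(u)=1-\int_0^u(2-v)e^{(\kappa-1)v}\dd v .$$
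So $W>G$ on $[0,r)$, and $G(r)=W(r)=e^{-\tau}$. Also $W(u)<W(r)$ for $u>r$. Hence the function $V(u)=G(\min(u,r))$ satisfies $V'=\kappa(W-V)^+$ and $V\leqslant e^{-\tau}$. Integrating the derivative of $x\mapsto S(x)V(t-x)$ over $[0,t]$, we get
\begin{equation}\label{verif}
V(t)-(W*f)(t)=\int_0^tS(x)\Bigl[\kappa(W-V)^+(t-x)-h(x)(W-V)(t-x)\Bigr]\dd x\geqslant0 .
\end{equation}
For $t\geqslant r$, equality holds exactly when $h=\kappa\mathbf 1_{(t-r,t]}$ a.e.\ on $[0,t]$.

\subparagraph{2. Intensities which vanish on the first half of the interval.} Differentiating the equation for $D$ gives $D'+D=-f+D*f$ a.e. With $E(t)=e^{-t}$ this means $D=E-E*f+E*D*f$.

Suppose that $h=0$ a.e.\ on $[0,T/2]$. Then $D=E$ on $[0,T/2]$, and so $D*f=E*f$ on $[0,T]$. Since $E-E*E=W$, \eqref{verif} gives
\begin{equation}\label{lin}
D(t)=e^{-t}-(W*f)(t)\geqslant e^{-t}-e^{-\tau},\qquad 0\leqslant t\leqslant T .
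\end{equation}
As $\tau-r>\tau/2$, this applies to $h=\kappa\mathbf 1_{(\tau-r,\tau]}$ with $T=\tau$, and for this $h$ we get $D(\tau)=0$.

\subparagraph{3. Existence of an extremal intensity.} Let $T\leqslant\tau$ be the infimum, over all $h$, of the first zero of $D$. A minimizing sequence $h_n$ has a subsequence which converges weakly$^*$ in $L^\infty[0,\tau]$. Along it the equi-Lipschitz functions $S_n$ converge uniformly, and by Gronwall's inequality so do $D_n$. Hence the infimum is attained, and $T>0$.

Let $h$ be any intensity attaining it. Then $D>0$ on $[0,T)$ and $D(T)=0$. For every other intensity the solution is nonnegative at $T$.

\subparagraph{4. An extremal intensity vanishes on $[0,T/2]$.} For $0\leqslant\theta\leqslant1$ put $h_\theta=h(1-\theta\mathbf 1_{[0,T/2]})$, and let $S_\theta,D_\theta$ correspond to it. By \eqref{D},
$$
D_\theta-D=(\delta_0-D_\theta)*(\delta_0-D)*(S_\theta-S).
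$$
Also $(S_\theta(t)-S(t))/\theta\to S(t)\int_0^{T/2}h(x)\mathbf 1\{x\leqslant t\}\dd x$ uniformly on $[0,T]$ as $\theta\downarrow0$. Together with \eqref{Phi} this gives
\begin{equation}\label{var}
0\leqslant\lim_{\theta\downarrow0}\frac{D_\theta(T)}{\theta}=\int_0^{T/2}h(x)\Psi(x)\dd x,\qquad
\Psi(x)=\Phi_x(T-x)-(D*\Phi_x)(T-x).
\end{equation}
We compute both terms of $\Psi$ from \eqref{Phi}. In the first we use $D(T)=0$ and substitute $S=D+D*S$:
\begin{align*}
\Phi_x(T-x)&=\int_0^xD(u)D(T-u)\dd u+\int_0^xS(y)\int_0^{x-y}D(u)D(T-y-u)\dd u\dd y,\\
(D*\Phi_x)(T-x)&=\int_0^{T-x}\!\!D(u)D(T-u)\dd u+\int_0^xS(y)\int_0^{T-x}\!\!D(u)D(T-y-u)\dd u\dd y .
\end{align*}
The two lines have the same nonnegative integrands. For $x<T/2$ the domains in the second line are larger, so
$$\Psi(x)\leqslant-\int_x^{T-x}D(u)D(T-u)\dd u<0 .$$
By \eqref{var}, $h=0$ a.e.\ on $[0,T/2]$.

Now \eqref{lin} gives $0=D(T)\geqslant e^{-T}-e^{-\tau}$, so $T=\tau$. The equality case of \eqref{verif} identifies $h$.\qed

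\noindent\textbf{Proof of Theorem \ref{one}.} If $T_K<\infty$, then $D=0$ on $[T_K,\infty)$, and Lemma \ref{zero} gives $T_K\geqslant\tau/\mu$. Lemmas \ref{zero} and \ref{cont} give an element with $T_P\leqslant\tau/\mu$.

If $T_K=\tau/\mu$, then Lemma \ref{zero} determines $h$, and hence $D$, on $[0,\tau/\mu]$. Afterwards $D=0$. So $S$ is determined by \eqref{D}.

Finally, $\int_0^1W=1/e$, and therefore $e^{-\tau}=G(r)\leqslant\kappa/e$. Inequality \eqref{verif} with $h\equiv\kappa$ and $t=1$ gives $e^{-\tau}\geqslant\kappa e^{-\kappa}/e$. This proves \eqref{taub}.\qed

\subsection{One element: prescribed exponents}

Fix a smooth function $\omega$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\begin{lemma}\label{boot}
Let $q,\eta>0$ and $\sigma=\beta-q-\eta>0$. Let $g_1,g_2$ be continuous, vanish on $[0,L]$, and satisfy $|g_k(t)|\leqslant Ce^{-\beta t}$. If $C(1+1/\sigma)e^{-\sigma L}<\eta$, then the solution of
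\begin{equation}\label{S}
S'+qS=g_1*S+g_2,\qquad S(0)=1,
\end{equation}
is positive and satisfies $|S'/S+q|<\eta$ on $[0,\infty)$.
\end{lemma}

\noindent\textbf{Proof.} The inequality $|S'+qS|<\eta S$ holds at $0$. Suppose that it first fails at $t$. Then $S(t)>0$ and $S(t-u)\leqslant e^{(q+\eta)u}S(t)$ for $0\leqslant u\leqslant t$. Hence
$$
\frac{|S'(t)+qS(t)|}{S(t)}\leqslant\int_0^t|g_1(u)|e^{(q+\eta)u}\dd u+|g_2(t)|e^{(q+\eta)t}\leqslant C(1+1/\sigma)e^{-\sigma L}<\eta,
$$
a contradiction.\qed

\begin{theorem}\label{expo}
Let $\mu>0$ and $0<\lambda^-<\lambda^+$. For every $\beta>\lambda^-$ there are an admissible $h$ and constants $c,C>0$ such that, for all large $t$,
\begin{equation}\label{exact}
ce^{-\beta t}\leqslant\sup_z|K_z(t)-K(\infty)|\leqslant Ce^{-\beta t}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} Choose $q$ and $0<\eta<\mu$ with $\lambda^-\leqslant q-\eta$ and $q+\eta<\min(\beta,\lambda^+)$. Put $\gamma=q+\mu$ and
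$$D(t)=e^{-\gamma t}+\omega(t-L)(e^{-\beta t}-e^{-\gamma t}),\qquad g=D'+\gamma D .$$
Define $S$ by \eqref{D}. Differentiation gives $S'+qS=\mu g*S+g$. The function $g$ vanishes on $[0,L]$ and is $O(e^{-\min(\beta,\gamma)t})$ uniformly in $L$. By Lemma \ref{boot}, for large $L$ the intensity $-S'/S$ lies in $[q-\eta,q+\eta]$, so it is admissible.

Let $t\geqslant L+1$. From $K_\circ'=\mu D$ we have $K(\infty)-K_\circ(t)=(\mu/\beta)e^{-\beta t}$. From \eqref{Phi} and $S(y)/S(x)\leqslant e^{(q+\eta)(x-y)}$ we have
$$0\leqslant K_x(t)-K_\circ(t)\leqslant\Bigl(1+\frac{\mu}{\beta-q-\eta}\Bigr)e^{-\beta t}$$
for all $x$. These two relations give \eqref{exact}.\qed

\subsection{An element with a warm reserve}

In the Markov chain of \cite[\S2.2]{Z18} the main element has constant intensities $\lambda_1,\mu_1$. The reserve is restored with intensity $\mu_2$. It fails with intensity $\lambda_2$ while the main element works, and with intensity $\Lambda$ otherwise. Order the pairs of modes as $00,10,01,11$ and write the generator as
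$$
Q=\begin{pmatrix}-q&q\mathbf b\\ \mathbf c&R\end{pmatrix},\qquad q=\lambda_1+\lambda_2,\quad \mathbf b=(\lambda_1,\lambda_2,0)/q,\quad \mathbf c=(\mu_1,\mu_2,0)^{\top}.
$$

\begin{theorem}\label{warm}
Suppose that $\lambda_2\leqslant\Lambda$, $\lambda_1<\mu_2$, $\lambda_2<\mu_1$, and that $Q$ and $R$ have no common eigenvalue. Then there are $c,C>0$ such that the following holds for all small $\eps>0$.
\begin{enumerate}
\item One can change the two failure intensities in the mode $00$ by at most $\eps$, as functions of $\min(x,y)$, so that $T_K\leqslant C\ln(1/\eps)$.
\item Every system whose intensities differ from those of the chain by at most $\eps$ has $T_K\geqslant c\ln(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The eigenvalue condition fails only on the zero set of a nonzero polynomial in the five parameters, namely a resultant. Indeed, let $\Lambda=\lambda_2$ and $\lambda_1+\mu_1\neq\lambda_2+\mu_2$. The elements are then independent, and the transition probability from $00$ to $00$ is a sum of four distinct exponentials with positive coefficients. So its Laplace transform $\det(s-R)/\det(s-Q)$ has no cancellation.\stopp
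\end{remark}

\noindent\textbf{Proof of Theorem \ref{warm}.} A hat denotes the Laplace transform for large $\operatorname{Re}s$, and $\partial=\mathrm d/\mathrm dt$.

\subparagraph{1. The spectrum.} Functions of $i$ alone form an invariant subspace of $Q$, with eigenvalues $0$ and $-(\lambda_1+\mu_1)$. On the differences $g(i,1)-g(i,0)$ the generator acts as
$$-\mu_2I-\begin{pmatrix}\lambda_1+\lambda_2&-\lambda_1\\-\mu_1&\mu_1+\Lambda\end{pmatrix}.$$
By Gershgorin's theorem the eigenvalues of this matrix have real parts at most $-(\lambda_2+\mu_2)$. So there is $\beta>q$ such that all nonzero eigenvalues of $Q$ have real parts less than $-\beta$.

Introduce the polynomials $A(s)=\det(s-R)$, $B(s)=A(s)\,\mathbf b(s-R)^{-1}\mathbf c$, and $\chi$ defined by
$$s\chi(s)=\det(s-Q)=(s+q)A(s)-qB(s).$$
Then $A(0)=B(0)$, and $A$ is coprime to the cubic $\chi$.

\subparagraph{2. The new sojourn time in $00$.} Let $\widehat\xi=1/\chi$, so that $\chi(\partial)\xi=0$ and $\xi(0)=0$. The operator $A(\partial)$ is invertible on the kernel of $\chi(\partial)$. Take $\zeta$ in this kernel with $A(\partial)\zeta=q\xi$. Then also $B(\partial)\zeta=(\partial+q)\xi$. Put
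$$Z(t)=\omega(t-L)\zeta(t),\qquad N_1=q\xi-A(\partial)Z,\qquad N_2=(\partial+q)\xi-B(\partial)Z .$$
Both $N_1$ and $N_2$ vanish for $t\geqslant T=L+1$, and
\begin{equation}\label{bez}
\widehat N_1=\frac q\chi-A\widehat Z,\qquad\widehat N_2=\frac{s+q}\chi-B\widehat Z,\qquad A\widehat N_2-B\widehat N_1=s .
\end{equation}

Define $S$ by \eqref{S} with $\widehat g_1=\chi B\widehat Z$ and $\widehat g_2=\chi\,\frac{A-B}{s}\,\widehat Z$. The factors in front of $\widehat Z$ are polynomials. So $g_1,g_2$ vanish on $[0,L]$ and are $O(e^{-\beta t})$ uniformly in $L$. By Lemma \ref{boot} with $\eta=\eps$, for some $L=O(\ln(1/\eps))$ the function $h=-S'/S$ satisfies $|h-q|<\eps$. For $f=-S'$ we find $\widehat f=1-s\widehat S=\widehat N_1/\widehat N_2$, that is, $N_2*f=N_1$.

In the mode $00$ give element $m$ the failure intensity $\lambda_mh(\min(x,y))/q$. Since $\min(x,y)$ is the time elapsed in $00$, the sojourn time there now has density $f$. Nothing else changes.

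\subparagraph{3. Settling.} Fix an initial state. Let $p(t)$ be the row of probabilities of $10,01,11$. Let $\varphi(t)$ and $\psi(t)=p(t)\mathbf c$ be the mean rates of exit from $00$ and of entry into it. Then
$$p'=pR+\varphi\mathbf b,\qquad\varphi=f_0+f*\psi .$$
Here $f_0=0$ for a start outside $00$, and $f_0=f(u+\cdot)/S(u)$ for a start in $00$ with $\min(x,y)=u$. In both cases $N_0=N_2*f_0$ vanishes for $t\geqslant T$; in the second case it equals $N_1(u+t)/S(u)$ there. The two equations give
$$A\widehat\psi-B\widehat\varphi=\Pi,\qquad\widehat N_2\widehat\varphi-\widehat N_1\widehat\psi=\widehat N_0,$$
where $\Pi=A\,p(0)(s-R)^{-1}\mathbf c$ is a polynomial. By \eqref{bez},
$$s\widehat\varphi=A\widehat N_0+\Pi\widehat N_1,\qquad s\widehat\psi=B\widehat N_0+\Pi\widehat N_2 .$$
The right sides are transforms of generalized functions supported in $[0,T]$. Hence $\varphi$ and $\psi$ are constant on $(T,\infty)$. By the elementary renewal theorem the constant value $\varphi_\infty$ is the reciprocal of the mean time between exits from $00$, so it does not depend on the initial state.

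For $t>T$ the row $w(t)=p(t)+\varphi_\infty\mathbf bR^{-1}$ satisfies $w'=wR$, and so tends to $0$. The function $w\mathbf c$ is constant there, hence zero. Thus $w(T)$ lies in the $R$-invariant space of complex rows $v$ with $ve^{Rt}\mathbf c\equiv0$.

If this space were nonzero, it would contain a left eigenvector $v$ of $R$ with $v\mathbf c=0$. Then $(0,v)$ would be a left eigenvector of $Q$ with the same eigenvalue, which is excluded. So $p(T)=-\varphi_\infty\mathbf bR^{-1}$ for every initial state, and statement 1 follows.

\subparagraph{4. The lower bound.} Let $C_1$ be the norm of $Q$ acting on functions modulo constants, with the oscillation as the norm. For the chain, the oscillation of $K_z(t)$ in $z$ is at least $e^{-C_1t}$. A system as in statement 2 can be coupled with the chain so that they separate with intensity at most $2\eps$. Its oscillation is therefore at least $e^{-C_1t}-4\eps t$. For small $\eps$ this is positive at $t=\ln(1/\eps)/(2C_1)$.\qed

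\section{Two dependent elements: lower bounds}\label{sec3}

\subsection{Assumptions and notation}

Now all four intensities may depend on the full state. We compare the system with two independent elements having positive constant intensities $\lambda_m,\mu_m$. Put $\gamma_m=\lambda_m+\mu_m$ and $\rho=\min(\lambda_1,\mu_1)$.

Let $v_m(z)$ be the intensity with which element $m$ switches in the state $z$, minus the corresponding constant. We assume that
$$|v_1|\leqslant\eps,\qquad|v_2|\leqslant\eps,\qquad\gamma_2>\rho .$$

Let $P_t$ and $P_t^0$ be the transition kernels of the given system and of the comparison system. Put $Jg(z)=\sum_mv_m(z)(g(z^m)-g(z))$, where $z^m$ is the state just after element $m$ switches. Both processes are obtained by adding bounded jump kernels to the same deterministic motion. Hence Duhamel's formulas hold on bounded Borel functions:
\begin{equation}\label{duh}
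P_t-P_t^0=\int_0^tP_sJP^0_{t-s}\dd s=\int_0^tP^0_sJP_{t-s}\dd s .
\end{equation}

Let $\pi$ be the stationary distribution of $(j_t,y_t)$ in the comparison system, and put
$$\nu=(\delta_{(0,0)}-\delta_{(1,0)})\otimes\pi .$$
This is the difference of two initial distributions. Under the first the main element has just been restored, and under the second it has just failed.

\subsection{Persistence of the initial state}

\begin{lemma}\label{low}
Under these assumptions, for all $t\geqslant0$,
\begin{equation}\label{lowK}
\int K_z(t)\,\nu(\mathrm dz)\geqslant\frac{\lambda_2}{\gamma_2}e^{-\gamma_1t}-\sum_{m=1}^2\left(\frac{4\eps e^{-\rho t}}{\gamma_m-\rho}+\frac{16\eps^2}{\rho\gamma_m}\right).
\end{equation}
If in addition $v_1\geqslant0$, then
\begin{equation}\label{lowP}
\int\PP_z\{i_t=0\}\,\nu(\mathrm dz)\geqslant e^{-\gamma_1t}-\frac{\eps e^{-\lambda_1t}}{e\mu_1}-\frac{\eps e^{-\mu_1t}}{e\lambda_1}-\frac{16\eps^2}{\rho\gamma_1}.
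\end{equation}
\end{lemma}

\noindent\textbf{Proof.} In the comparison system, the probabilities that the main element works at time $u$ differ by $e^{-\gamma_1u}$ under the two initial distributions. Decomposition at the last switching gives $\nu P_s^0=n_s\otimes\pi$, where, on $0\leqslant x\leqslant s$,
\begin{equation}\label{ns}
\begin{aligned}
n_s(0,\mathrm dx)&=e^{-\lambda_1s}\delta_s(\mathrm dx)-\mu_1e^{-\gamma_1(s-x)-\lambda_1x}\dd x,\\
n_s(1,\mathrm dx)&=-e^{-\mu_1s}\delta_s(\mathrm dx)+\lambda_1e^{-\gamma_1(s-x)-\mu_1x}\dd x .
\end{aligned}
\end{equation}
Write $\|\cdot\|$ for the total mass of the variation of a signed measure. The kernel $J$ has norm at most $4\eps$. So \eqref{ns} and the second formula in \eqref{duh} give
\begin{equation}\label{norms}
\|\nu P_s^0\|\leqslant4e^{-\rho s},\qquad\|\nu P_s-\nu P_s^0\|\leqslant16\eps/\rho .
\end{equation}

Let $g=\mathbf 1\{(i,j)\neq(1,1)\}$. Then $1-P_u^0g$ is a product of two unavailabilities, and switching element $m$ changes its factor by $\pm e^{-\gamma_mu}$. Hence
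$$|JP_u^0g|\leqslant\eps(e^{-\gamma_1u}+e^{-\gamma_2u}),\qquad\nu P_t^0g=(\lambda_2/\gamma_2)e^{-\gamma_1t}.$$
The first formula in \eqref{duh}, with $\|\nu P_s\|\leqslant4e^{-\rho s}+16\eps/\rho$, now gives \eqref{lowK}.

Next let $g=\mathbf 1\{i=0\}$. Then $JP_u^0g(z)=-(-1)^iv_1(z)e^{-\gamma_1u}$. In the first integral in \eqref{duh} replace $\nu P_s$ by $\nu P_s^0$. By \eqref{norms} the error is at most $16\eps^2/(\rho\gamma_1)$.

Let $\bar v(i,x)\in[0,\eps]$ be the average of $v_1$ with respect to $\pi$. By \eqref{ns}, the states with $i=0$ contribute
$$
-\int_0^te^{-\gamma_1(t-s)}\!\int\bar v(0,x)\,n_s(0,\mathrm dx)\dd s=-e^{-\lambda_1t}\int_0^t\bar v(0,t-u)(1-\mu_1u)e^{-\mu_1u}\dd u .
$$
The positive part of $(1-\mu_1u)e^{-\mu_1u}$ has integral $1/(e\mu_1)$, so this contribution is at least $-\eps e^{-\lambda_1t}/(e\mu_1)$. The states with $i=1$ give the same bound with $\lambda_1$ and $\mu_1$ interchanged. This proves \eqref{lowP}.\qed

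\section{Main result}\label{sec4}

\begin{theorem}\label{main}
Consider the systems satisfying \eqref{bounds}.
\begin{enumerate}
\item Let $\lambda_m^-<\lambda_m^+$ for $m=1,2$. Then there is a system with
$$T_K=T_P=\max_{m=1,2}\ \frac1{\mu_m^+}\,\tau\!\left(\frac{\lambda_m^+-\lambda_m^-}{\mu_m^+}\right).$$
This is the least $T_K$ among systems of independent elements with constant repair intensities $\mu_m^+$. Also, for every $\beta>\min(\lambda_1^-,\lambda_2^-)$ there is a system for which \eqref{exact} holds for all large $t$.

\item Let all four intervals in \eqref{bounds} equal $[a,b]$, where $0<a<b$. Then
$$\ln\frac b{b-a}-3\leqslant bT_K^*\leqslant bT_P^*\leqslant\ln\frac b{b-a}+2 .$$
Moreover, every system of this class satisfies
$$\sup_{z,z'}|K_z(t)-K_{z'}(t)|\geqslant0.06\,e^{-2bt}\qquad\text{for}\quad0\leqslant bt\leqslant\ln\frac b{b-a}-3 .$$

\item Fix $\lambda_m,\mu_m>0$, and let the intervals be $[\lambda_m,\lambda_m+\eps]$ and $[\mu_m,\mu_m+\eps]$. Put $M=\min_m\max(\lambda_m,\mu_m)$. Then, as $\eps\downarrow0$,
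$$T_K^*=\frac1M\ln\frac1\eps+O(1).$$
If $\lambda_m\neq\mu_m$ for $m=1,2$, then
$$T_P^*=\frac1M\ln\frac{eM}\eps+o(1).$$
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
\subparagraph{1. Independent elements.} For independent elements $1-K_z(t)$ is the product of their unavailabilities. The unavailability of an initially failed element is positive at every $t$. So the product is independent of $z$ only if each factor is independent of the initial state of its element. Thus $T_K$ is the larger of the two settling times. Theorem \ref{one} gives the lower bound, and two extremal elements from that theorem attain it, with $T_P=T_K$.

If $\beta>\lambda_m^-$, take element $m$ from Theorem \ref{expo} and the other element from Theorem \ref{one}. For large $t$ the factor of the other element is a positive constant, and \eqref{exact} follows.

\subparagraph{2. A common interval.} Choose the time unit so that $b=1$, and put $\eps=1-a<1$. By part 1 and \eqref{taub}, $T_P^*\leqslant\tau(\eps)\leqslant\ln(1/\eps)+2$.

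Apply \eqref{lowK} with $\lambda_m=\mu_m=1$. Its right side is $\frac12e^{-2t}-8\eps e^{-t}-16\eps^2$. For $t\leqslant\ln(1/\eps)-3$ we have $\eps\leqslant e^{-t}/20$, so the right side is at least $0.06e^{-2t}$. The left side is at most $\sup_{z,z'}|K_z(t)-K_{z'}(t)|$. This gives both lower bounds.

\subparagraph{3. Short intervals.} Put $M_m=\max(\lambda_m,\mu_m)$. For each element keep the larger intensity equal to $M_m$, and choose the other one by Theorem \ref{one}. If $\lambda_m>\mu_m$, the theorem is applied with work and repair interchanged. By \eqref{taub},
$$T_K^*\leqslant T_P^*\leqslant\max_m\frac{\tau(\eps/M_m)}{M_m}=\frac1M\ln\frac{eM}\eps+O(\eps).$$

For the lower bounds, number the elements so that $M_1=M$. Then $\gamma_1=M+\rho$ and $\gamma_2>M\geqslant\rho$, so Lemma \ref{low} applies to every system of the class. Fix $w>0$, and for small $\eps$ define $t>0$ by $e^{-Mt}=w\eps$.

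Since $e^{\rho t}\leqslant1/(w\eps)$, the right side of \eqref{lowK} is at least
$$\eps e^{-\rho t}\bigl(w\lambda_2/\gamma_2-C-C/w\bigr),$$
where $C$ depends only on $\lambda_m,\mu_m$. For a large fixed $w$ this is positive. Hence $MT_K^*\geqslant\ln(1/\eps)-\ln w$.

If $\lambda_1\neq\mu_1$, then $\rho<M$. So $e^{-(M-\rho)t}\to0$ and $\eps e^{\rho t}\to0$, and the right side of \eqref{lowP} equals
$$\eps e^{-\rho t}\bigl(w-1/(eM)+o(1)\bigr).$$
For every $w>1/(eM)$ this is positive when $\eps$ is small, and then $MT_P^*\geqslant\ln(1/(w\eps))$. It remains to let $w\downarrow1/(eM)$.\qed

\section{Conclusion}

Suppose that both failure intensities may vary. Then an exponent in \eqref{zv} which is valid for the whole class cannot exceed $\min(\lambda_1^-,\lambda_2^-)$. For individual systems every larger exponent occurs, and so does exact stationarity after a finite time. The total variation distance of the full state cannot detect the latter behaviour, since it has an exponential lower bound.

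The limit to improvement is the time before which settling is impossible. It is found exactly for independent elements with given constant repair intensities. For arbitrary dependence it is found within $5/b$ when all intensities lie in $[a,b]$. For short intervals of equal length with $\lambda_m\neq\mu_m$, dependence can shorten the complete settling time only by $o(1)$.

Our lower bounds concern the worst initial state, as does \eqref{zv}. We have not determined the additive constant in $T_K^*$ for dependent elements, or the exact least time for one element when both of its intensities vary.

\end{document}
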